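\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\corr}{corr}

\title{Statistical Limits of Self-Expressive Recommenders\\ with Presence-Only Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
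Given a binary matrix that records which users have clicked on which items, a \emph{self-expressive recommender} regresses each column on the remaining ones and uses the fitted values as scores. Two such methods, SLIM ($\ell_1$ penalty) and EASE (ridge penalty), are standard in practice. However, it has not been known whether they are statistically optimal, even when the click probabilities form a low-rank matrix. In this paper, we settle this question when users outnumber items by a polylogarithmic factor. With $n$ users, $m$ items, rank $r$ and click probabilities at most $\rho$, the worst-case relative error of EASE has order $\rho^{-1}\big(r/m+(r^2/mn)^{1/3}\big)$, while the minimax error has order $r/(\rho m)$. No permutation-invariant penalty improves on EASE, even if it is nonconvex and is chosen for each item after seeing the data. When the items lie on a union of subspaces, we find the best rate over all such penalties up to a factor $\sqrt{\log n}$, and the better of ridge and $\ell_1$ attains it. A nuclear norm penalty, which couples the regressions, is minimax optimal.
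\end{abstract}

\section{Introduction}

Purchases, clicks and plays are recorded as \emph{presence-only} data. We observe a matrix $X\in\{0,1\}^{n\times m}$ with a row for each user and a column for each item. A one marks an interaction, while a zero may mean either that the user dislikes the item or that the user never saw it. The usual statistical model takes the entries to be independent, with a mean matrix $M$ governed by a few latent factors. We wish to estimate $M$.

Some of the most successful methods for such data fit no latent factors. They express each item through the other items by solving
\begin{equation}\label{eq:se}
\min_C~\|X-XC\|_F^2+R(C)\quad\text{subject to}\quad\diag(C)=0,
\end{equation}
and they output the scores $XC$. SLIM \cite{slim} uses an entrywise $\ell_1$ penalty, together with a ridge term and a sign constraint that later variants drop \cite{levy}. EASE \cite{ease} uses $R(C)=\lambda\|C\|_F^2$. Both often match or outperform matrix factorization and neural models on benchmarks \cite{dacrema,ease}, and a series of papers has tried to explain why \cite{edlae,jin,guo,landscape}. A basic question is left open by this work: \emph{how much data does \eqref{eq:se} need, and is some choice of penalty statistically optimal?}

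In this paper we answer this question for all penalties that act on each column of $C$ separately and treat its coordinates symmetrically.

\subsection{Summary of Main Results}

We show that all such penalties meet the same barrier, and that ridge and $\ell_1$ reach it. The barrier is present even with only two types of users. In that case, if $n$ and $m$ agree up to logarithmic factors, these methods need about $m^{1/3}$ clicks per user. Any diverging number of clicks per user suffices for an optimal method.

The lower bound uses a single property of a minimizer: permuting its weights cannot improve the fit. It therefore requires no convexity and allows any form of tuning. Informal versions of the results follow. Errors are normalized so that the zero estimate has error at most one, and all rates are capped at one.

\begin{theorem}[low rank, informal]
Suppose that $M$ has rank $r\ge2$ and entries in $[0,\rho]$, and that $n/m$ and $\rho n$ exceed a constant times $\log^2n$. The best worst-case error over all symmetric penalties has order
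\[
\frac1\rho\Big(\frac rm+\Big(\frac{r^2}{mn}\Big)^{1/3}\Big),
\]
and EASE attains it. The minimax error has order $r/(\rho m)$, and \eqref{eq:se} attains it with a nuclear norm penalty.
\end{theorem}

\begin{theorem}[union of subspaces, informal]
Suppose in addition that the columns of $M$ lie on $L$ subspaces of dimension $d$, with $r=Ld$. Then the cube root is replaced by the smaller of $(r^2/mn)^{1/3}$ and $\sqrt{d/n}$. The $\ell_1$ penalty attains the second value up to a factor $\sqrt{\log n}$.
\end{theorem}

\subsection{Comparison to Other Work}

\paragraph{Linear Recommenders.}
Steck \cite{edlae} relates the zero diagonal to denoising autoencoders and derives ridge penalties that depend on item popularity. The papers \cite{jin,landscape} compare the regularizers behind regression and factorization models. Guo et al.\ \cite{guo} prove PAC-Bayes bounds that relate the test loss of a linear autoencoder to its training loss. To our knowledge, no rate for estimating $M$ by SLIM or EASE was previously known, from above or from below.

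\paragraph{Low-rank Estimation.}
Completion from positive and unlabeled entries is studied in \cite{pu}, and singular value thresholding in \cite{chatterjee,xu}. The minimax rate $r/(\rho m)$ is standard and is attained by spectral methods. We do not claim it as new, and we include a proof only because it is our benchmark.

\paragraph{Barriers for Penalized Regression.}
Dhillon et al.\ \cite{dhillon} show that ridge regression can be much worse than principal component regression. Zhang, Wainwright and Jordan \cite{zwj} construct a design on which coordinate-separable penalties have poor local minima. Celentano and Montanari \cite{cm} find a barrier for convex penalties with Gaussian designs in the proportional limit. Our lower bound applies to global minimizers for penalties that may be nonconvex, nonseparable and data-dependent, and the design is the sparse binary matrix $X$ itself.

\paragraph{Subspace Clustering.}
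With an $\ell_1$ penalty, \eqref{eq:se} is also the program of sparse subspace clustering \cite{ssc}. The analyses in \cite{wx,cjw} treat corruptions, including zero-filled entries, as additive noise. They use a noiseless self-representation as a feasible point, and they separate components inside and outside the signal subspace. We use these steps in Theorem~\ref{thm:oracle}. Their guarantees concern the support of $C$ and need inradius and incoherence conditions. Ours concern $XC$ and need neither. Our feasible point is built from the shape interaction matrix \cite{ck}, and nuclear norm self-expression goes back to \cite{lrr}.

\section{Problem Setup}

Let $0<\rho\le1$ and $M\in[0,\rho]^{n\times m}$. The entries $X_{ti}$ are independent Bernoulli variables with means $M_{ti}$, and $Z=X-M$. The $i$th columns of these matrices are $\mu_i$, $x_i$ and $z_i$. We let $\mM(L,d)$ be the set of such $M$ whose columns lie in a union of $L$ subspaces of dimension at most $d$. The subspaces and the positions of the columns in them are arbitrary. We set $r=Ld$, so $\mM(1,r)$ is the class of matrices of rank at most $r$. The error of an estimate is
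\[
\err(\hat M)=\frac{\|\hat M-M\|_F^2}{\rho^2mn}.
\]

Fix an item $j$ and a vector $c\in\R^m$ with $c_j=0$. A \emph{rearrangement} of $c$ is a vector obtained by permuting the coordinates other than $j$.

\begin{defn}\label{def:sym}
An estimator $\hat M=X\hat C$ is \emph{symmetric} if, for every $j$, the $j$th column of $\hat C$ solves
\[
\min_c~\|x_j-Xc\|^2+R_j(c)\quad\text{subject to}\quad c_j=0
\]
with a finite value, where $R_j:\R^m\to\R\cup\{\infty\}$ is invariant under rearrangements. The functions $R_j$ may depend on $X$ in any way.
\end{defn}

This class contains EASE and SLIM, with or without the sign constraint and with any tuning rule. It also contains $\ell_0$ and sorted-$\ell_1$ penalties, as well as box and simplex constraints.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_*$ for the nuclear norm. The matrix $\off(A)$ is $A$ with its diagonal set to zero. We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. With $J=I-\one\one^T/n$, the correlation of $u,v\in\R^n$ is
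\[
\corr(u,v)=\frac{\ip{Ju}{Jv}}{\|Ju\|\,\|Jv\|},
\]
taken to be zero if the denominator vanishes. Finally, we define
\begin{equation}\label{eq:eta}
\eta=\Big(\frac{m\log n}{n}+\frac{\log^2n}{\rho n}\Big)^{1/2}.
\end{equation}

\subsection{Stable and Sorted Weights}

Fix $j$. For $i\ne j$, the \emph{co-occurrence count} and the \emph{popularity} of item $i$ are
\[
q_i=\ip{x_i}{x_j},\qquad D_i=\ip{x_i}{\one}.
\]
A \emph{popularity class} is a maximal set of items $i\neq j$ with the same $D_i$.

\begin{defn}
A vector $c$ with $c_j=0$ is \emph{stable} for $j$ if $\|x_j-Xc\|\le\|x_j-Xc'\|$ for every rearrangement $c'$ of $c$. It is \emph{weakly stable} if this holds for all rearrangements within popularity classes.
\end{defn}

Every column of $\hat C$ in Definition~\ref{def:sym} is stable, since a rearrangement leaves the penalty unchanged. Minimizers for popularity-dependent penalties $\sum_i\phi(c_i,D_i)$, such as those of \cite{edlae}, are weakly stable.

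\begin{defn}
For $\alpha\in\R$, the \emph{$\alpha$-order} lists the items $i\ne j$ by decreasing $q_i-\alpha D_i$, with ties broken by index. A vector $c$ with $c_j=0$ is \emph{sorted} if it is nonincreasing along some $\alpha$-order. It is \emph{weakly sorted} if it is nonincreasing along the $0$-order within each popularity class.
\end{defn}

\section{Main Results}

\subsection{Deterministic Model}

The two results here hold for every real matrix $X=M+Z$ and are proved in Appendix~\ref{app:det}. The first says that a stable vector predicts no more variation than a sorted copy of itself.

\begin{theorem}[Sorting criterion]\label{thm:sort}
Let $p\in\R$ and $Y=X-p\one\one^T$. If $c$ is stable for $j$, then it has a sorted rearrangement $\tilde c$ with
\[
\|Yc\|\le\|Y\tilde c\|.
\]
If $c$ is weakly stable, the same holds with a weakly sorted $\tilde c$.
\end{theorem}

The second is a basic inequality of the usual kind. The zero diagonal lets us discard the diagonal of the noise term.

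\begin{theorem}[Error bound for norm penalties]\label{thm:oracle}
Let $\Omega$ be a norm on $\R^{m\times m}$ with dual norm $\Omega^*$, and let $\hat C$ solve \eqref{eq:se} with $R=\lambda\Omega$. Suppose that $P$ is an orthogonal projection on $\R^n$ with
\[
\Omega^*\big(\off(X^T(I-P)Z)\big)\le\lambda/2 .
\]
Then for every $C^\circ$ with zero diagonal,
\[
\|X\hat C-M\|_F^2\le4\|XC^\circ-M\|_F^2+6\|PZ\|_F^2+4\lambda\Omega(C^\circ).
\]
\end{theorem}

\subsection{Random Model}

We now describe a model in which each user likes half of the items on average, and the items fall into $L$ genres.

\begin{defn}[Random Model]\label{def:rm}
Let $L,k\ge1$, let $h>L$ be a power of two, and let $n=kh$. Divide the users into $k$ blocks of size $h$. The matrix $U\in\R^{n\times Lk}$ has a column for each pair $(g,b)$. This column equals the $g$th nonconstant column of the $h\times h$ Sylvester--Hadamard matrix on block $b$, and it is zero elsewhere.

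Independently for each item $i$, draw a uniform genre $g\in\{1,\dots,L\}$. Let $w_i\in\R^{Lk}$ have independent uniform signs in coordinates $(g,1),\dots,(g,k)$ and zeros elsewhere. Given $0<\theta\le\rho/128$, set
\[
\mu_i=p\one+sUw_i,\qquad p=\rho/2,\qquad s=\sqrt{\theta p}\le p/8 .
\]
\end{defn}

Every click probability equals $p+s$ or $p-s$, and $\theta$ is the signal-to-noise ratio of one entry. The next theorem is proved in Appendix~\ref{app:rand}.

\begin{theorem}[Random model barrier]\label{thm:rand}
In the random model, suppose that
\begin{equation}\label{eq:range}
\frac{Lk}{m}\le\theta\le\min\Big\{\frac{\rho}{128},\ \frac1{40}\sqrt{\frac kn}\Big\}.
\end{equation}
Then for every item $j$,
\begin{equation}\label{eq:corr}
\E\sup_{c\text{ stable for }j}\corr^2(Xc,\mu_j)\ \lesssim\ \frac{\theta^3mn}{(Lk)^2}+\theta\log^2n+\eta .
\end{equation}
For weakly stable $c$, the bound holds with $\theta\log^2n$ replaced by $\theta\sqrt{\rho n}\log^3n$. Both bounds also hold for $\corr^2(X'c,\mu_j)$, where $X'$ is an independent copy of $X$ given $M$.
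\end{theorem}

The supremum is inside the expectation, so the penalty could even be chosen with knowledge of $M$. Since the bound is on correlation, shifting or rescaling an item's scores does not help. The statement for $X'$ covers the use of the learned weights on new users.

\subsection{Worst-case Rates}

\begin{assumption}\label{ass}
We have $2\le r\le m\le n$ and $\min\{n/m,\rho n\}\ge K_0\log^2n$, where $K_0$ is a sufficiently large absolute constant.
\end{assumption}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $m\geq 2$ and $M\in\mM(L,d)$, and let $\hat C$ solve \eqref{eq:se}.
\begin{enumerate}
\item[(a)] If $m\le n$, $\rho n\ge1$ and $R(C)=\rho(m^2n^2/r)^{1/3}\|C\|_F^2$, then
\[
\E\err(X\hat C)\le\frac{3r}{\rho m}+\frac4\rho\Big(\frac{r^2}{mn}\Big)^{1/3}.
\]
\item[(b)] If $\rho^2n\ge\log(mn)$ and $R(C)=20\rho\sqrt{n\log(mn)}\,\|C\|_1$, then
\[
\E\err(X\hat C)\lesssim\frac r{\rho m}+\frac1\rho\sqrt{\frac{d\log(mn)}n}.
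\]
\item[(c)] If Assumption~\ref{ass} holds and $R(C)=4\rho n\|C\|_*$, then $\E\err(X\hat C)\lesssim r/(\rho m)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (b) concerns SLIM without the ridge term and the sign constraint. It does not require $m\le n$, so it can be informative when $M$ has full rank.

For $a\ge1$, define
\[
\Psi_a=\min\Big\{1,\ \frac r{\rho m}+\frac1\rho\min\Big[\Big(\frac{r^2}{mn}\Big)^{1/3},\ \sqrt{\frac{ad}n}\Big]\Big\}.
\]
Our main theorem, proved in Appendix~\ref{app:main}, shows that the upper bounds cannot be improved by changing the symmetric penalty.

\begin{theorem}[Optimal rates]\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:symrate}
\Psi_1\ \lesssim\ \inf_{\hat M\text{ symmetric}}\ \sup_{M\in\mM(L,d)}\E\err(\hat M)\ \lesssim\ \Psi_{\log n},
\end{equation}
while over all estimators,
\begin{equation}\label{eq:minimax}
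\inf_{\hat M}\ \sup_{M\in\mM(L,d)}\E\err(\hat M)\ \asymp\ \min\Big\{1,\frac r{\rho m}\Big\}.
\end{equation}
When $L=1$, both sides of \eqref{eq:symrate} have order $\min\{1,\rho^{-1}(r/m+(r^2/mn)^{1/3})\}$.
\end{theorem}

\subsection{Comparison with the Minimax Rate}

Suppose that $\Psi_1<1$. For matrices of rank $r$, the best symmetric estimator loses a factor of order
\[
1+\Big(\frac{m^2}{rn}\Big)^{1/3}
\]
against the minimax rate. Hence EASE is minimax optimal exactly when $n\gtrsim m^2/r$. For unions of subspaces, a minimax symmetric estimator requires $n\gtrsim m^2/(Lr)$, and one exists when $n\gtrsim m^2\log n/(Lr)$. The gap also changes the threshold for consistency.

\begin{corollary}[Two types of users]
Take the random model with $L=k=1$ and $\theta=\rho/128$, so that the click probabilities are $7\rho/16$ and $9\rho/16$. Let $n/(m\log^2n)\to\infty$ and $\rho m\to\infty$. Then the expected error of the nuclear norm estimator tends to zero, and so does that of EASE if $\rho^3mn\to\infty$. If instead $\rho^3mn\to0$, then
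\[
\E\sup_{c\text{ weakly stable for }j}\corr^2(Xc,\mu_j)\to0 .
\]
\end{corollary}

\begin{proof}
We have $M\in\mM(1,2)$, so the first two claims follow from Theorem~\ref{thm:upper}. If $\rho^3mn\to0$, then $\rho^2n\to0$ and $n/m^2\to0$. Thus \eqref{eq:range} eventually holds, and
$\theta\sqrt{\rho n}\log^3n\le\sqrt{\rho^3mn}\,\log^3n/\sqrt m\to0$. Since $\eta\to0$, Theorem~\ref{thm:rand} gives the last claim.
\end{proof}

\section{Sketch of Proofs}\label{sec:sketch}

\subsection{From Stable Weights to Sorted Weights}

In the random model, let $W=[w_1,\dots,w_m]$ and $B=sUW$, so that $Y=X-p\one\one^T=B+Z$. Matrix concentration shows that, for all $c$ at once,
\[
\|Yc\|^2=(1\pm O(\eta))\big(\|Bc\|^2+\tau\|c\|^2\big),\qquad\tau=n\big(p(1-p)-s^2\big).
\]
The noise term $\tau\|c\|^2$ is unchanged by rearrangement. By Theorem~\ref{thm:sort}, a stable vector therefore captures little more signal than its sorted copy. It remains to bound $\|W\tilde c\|$ for sorted $\tilde c$.

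\subsection{Sorted Weights Capture Little Signal}

An $\alpha$-order depends on item $i$ only through the two counts $q_i$ and $D_i$. We write
\[
w_i=f_i+\xi_i,\qquad f_i=\E[w_i\mid x_j,q_i,D_i],
\]
and bound the two parts separately. Let $\mG$ be the event that
\[
|\ip{x_j}{\one}-pn|\le pn/2\quad\text{and}\quad\|U^Tx_j\|\le2s\sqrt{nh}.
\]

\begin{lemma}[information in two counts]\label{lem:info}
Assume \eqref{eq:range}. Then $\prob(\mG^c)\le4/(pn)+m/n$. On $\mG$, for every $i\ne j$,
\[
\E\big[\|f_i\|^2\mid x_j\big]\lesssim\frac{\theta^2n}{L^2k}.
\]
\end{lemma}

The sum of the $\xi_i$ is controlled because there are few orders, and monotone weights cannot follow independent noise.

\begin{lemma}[monotone sums]\label{lem:mono}
Assume $n\ge3$ and $\eta\le1$. With probability $1-O(1/n)$,
\[
\Big\|\sum_{i\ne j}\tilde c_i\xi_i\Big\|^2\lesssim k\log^2n\,\|\tilde c\|^2
\]
for all sorted $\tilde c$. The same holds for all weakly sorted $\tilde c$ with $\log^2n$ replaced by $\sqrt{\rho n}\log^3n$.
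\end{lemma}

These two lemmas give the first two terms of \eqref{eq:corr}.

\subsection{Upper Bounds}

All three upper bounds compare $\hat C$ with the same feasible point.

\begin{lemma}[a feasible point]\label{lem:feas}
For every $M\in\mM(L,d)$ there is a matrix $C^\circ$ with zero diagonal, depending only on $M$, such that
\[
\|MC^\circ-M\|_F^2\le\rho^2nr,\quad\|C^\circ\|_F^2\le r,\quad\|C^\circ\|_*\le2r,\quad\|C^\circ\|_1\le m\sqrt d .
\]
\end{lemma}

For the $\ell_1$ and nuclear norms we then apply Theorem~\ref{thm:oracle}. For EASE we use the closed form of ridge regression. Beyond terms of order $\rho nr$, its squared bias is at most $\lambda r$ and its variance is at most $3\rho^3m^2n^2/\lambda^2$. Balancing these produces the cube root.

\section{Conclusion}

Among recommenders that fit one symmetrically penalized regression per item, ridge is optimal for low-rank data, and the better of ridge and $\ell_1$ is nearly optimal for unions of subspaces. The whole class can still be polynomially worse than the minimax rate. The zero diagonal is not the cause, since a nuclear norm penalty removes the loss while keeping that constraint.

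A factor $\sqrt{\log n}$ remains in the $\ell_1$ branch. Our lower bounds do not treat catalogs with more items than users. They concern squared error and correlation, and we make no claim about top-$k$ ranking metrics.

\appendix

\section{Proofs for the Deterministic Model}\label{app:det}

\subsection{Proof of Theorem \ref{thm:sort}}

Let $\alpha=p\sum_ic_i$. Every rearrangement $c'$ of $c$ satisfies $Xc'=\alpha\one+Yc'$. Moreover,
\[
\ip{x_j-\alpha\one}{Yc'}=\sum_{i\ne j}c'_i(q_i-\alpha D_i)-\alpha\ip{x_j-\alpha\one}{\one}.
\]
Expanding the square gives
\[
\|x_j-Xc'\|^2=A-2\sum_{i\ne j}c'_i(q_i-\alpha D_i)+\|Yc'\|^2,
\]
where $A$ is the same for all rearrangements. Let $\tilde c$ be the rearrangement that is nonincreasing along the $\alpha$-order. By the rearrangement inequality, the sum is at least as large for $\tilde c$ as for $c$. By stability, the left side is also at least as large for $\tilde c$ as for $c$. Hence $\|Y\tilde c\|^2\ge\|Yc\|^2$.

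If $c$ is weakly stable, we sort within each popularity class. On a class the $\alpha$-order agrees with the $0$-order, so the same argument applies. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Let $e=\|X\hat C-M\|_F$, $e_0=\|XC^\circ-M\|_F$ and $H=\hat C-C^\circ$. Since $X-XC=Z-(XC-M)$, optimality gives
\[
e^2+\lambda\Omega(\hat C)\le e_0^2+\lambda\Omega(C^\circ)+2\ip{PZ}{XH}+2\ip{(I-P)Z}{XH}.
\]
The first inner product satisfies
\[
2\ip{PZ}{XH}\le2\|PZ\|_F(e+e_0)\le\tfrac12e^2+e_0^2+3\|PZ\|_F^2.
\]
Since $H$ has zero diagonal, the second satisfies
\[
2\ip{(I-P)Z}{XH}=2\ip{\off(X^T(I-P)Z)}{H}\le\lambda\Omega(\hat C)+\lambda\Omega(C^\circ).
\]
Therefore $\tfrac12e^2\le2e_0^2+3\|PZ\|_F^2+2\lambda\Omega(C^\circ)$. \qed

\subsection{Proof of Lemma \ref{lem:feas}}

Assign each column to one subspace containing it, and let $m_\ell$ be the number assigned to subspace $\ell$. Let $\Pi_\ell\in\R^{m_\ell\times m_\ell}$ be the orthogonal projection onto the row space of the corresponding submatrix of $M$. It has rank at most $d$. The block diagonal matrix $\Pi$ with these blocks is a projection of rank at most $r$, and $M\Pi=M$. Set $C^\circ=\off(\Pi)$. Then
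\[
\|MC^\circ-M\|_F^2=\sum_j\Pi_{jj}^2\|\mu_j\|^2\le\rho^2n\operatorname{tr}\Pi\le\rho^2nr.
\]
Also $\|C^\circ\|_F^2\le\|\Pi\|_F^2\le r$ and $\|C^\circ\|_*\le2\operatorname{tr}\Pi\le2r$. Finally, the Cauchy--Schwarz inequality gives $\|C^\circ\|_1\le\sum_\ell m_\ell\|\Pi_\ell\|_F\le m\sqrt d$. \qed

\section{Proofs for the Random Model and Worst-case Rates}

We use the notation of Section~\ref{sec:sketch}. Definition~\ref{def:rm} gives
\begin{equation}\label{eq:facts}
U^TU=hI,\quad U^T\one=0,\quad\|w_i\|^2=k,\quad\E w_i=0,\quad\E w_iw_i^T=I/L .
\end{equation}
Each row of $U$ has $L$ nonzero entries, and each $Uw_i$ is a balanced sign vector. Given $W$, the variances in any column of $Z$ therefore sum to $\tau$, and $pn/3\le\tau\le pn$.

\subsection{Concentration of the Gram Matrix}

\begin{lemma}\label{lem:gram}
There are absolute constants $K_1$ and $0<\eta_0\le1/(2K_1)$ such that, if $\eta\le\eta_0$ and $n\geq 3$, each of the following holds with probability at least $1-n^{-10}$.
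\begin{enumerate}
\item[(a)] For a fixed $M\in[0,\rho]^{n\times m}$, we have $\|Z\|^2\le2\rho n$.
\item[(b)] In the random model, given $W$ and with $\Sigma=B^TB+\tau I$,
\[
(1-K_1\eta)\Sigma\preceq Y^TY\preceq(1+K_1\eta)\Sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_t,Y_t\in\R^m$ be the rows of $Z$ and $Y$. Set $a_t=Z_t/\sqrt{\rho n}$ in case (a), and $a_t=\Sigma^{-1/2}Y_t$ in case (b). These vectors are independent. The matrix $\Gamma=\sum_t\E a_ta_t^T$ satisfies $\Gamma\preceq I$, with equality in case (b). For small $\eta_0$ we have $m\le n$ and $\rho n\ge6$, so $\|a_t\|^2\le n$ always.

By Bernstein's inequality, $\|Z_t\|^2\le\sum_iX_{ti}+\rho m\lesssim\rho m+\log n$ with probability at least $1-n^{-12}$. In case (b), we also have $B\Sigma^{-1}B^T\preceq UU^T/h$, and so
\[
\|a_t\|^2\le2L/h+2\|Z_t\|^2/\tau .
\]
The term $2L/h$ here may be replaced by $2s^2m/\tau\lesssim m/n$, using $\Sigma\succeq\tau I$ instead. Thus in both cases $\|a_t\|^2\le\beta$ with probability at least $1-n^{-12}$, for some $\beta\asymp\eta^2/\log n$.

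Let $\bar a_t$ equal $a_t$ when $\|a_t\|^2\le\beta$ and zero otherwise. Truncation changes $\Gamma$ by at most $n^{-10}$ in norm, and $\bar a_t=a_t$ for all $t$ with probability at least $1-n^{-11}$. The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} states that independent centered symmetric $m\times m$ matrices with $\|A_t\|\le\beta$ and $\|\sum_t\E A_t^2\|\le v$ satisfy
\[
\prob\Big(\Big\|\sum_tA_t\Big\|\ge u\Big)\le2m\exp\Big(-\frac{u^2}{2v+2\beta u/3}\Big).
\]
We apply it to $A_t=\bar a_t\bar a_t^T-\E\bar a_t\bar a_t^T$, with $v=\beta$ and $u$ a large multiple of $\eta$. This gives $\|\sum_ta_ta_t^T-\Gamma\|\le K_1\eta$ with the stated probability, which implies both claims.
\end{proof}

\subsection{Proof of Lemma \ref{lem:info}: Information in Two Counts}

We first compare sums of Bernoulli variables by the second moment method for mixtures \cite{ingster}. Since $s\le p/8$ and $p\le1/2$, the $\chi^2$ divergence between Bernoulli laws with means $p+s$ and $p-s$, in either direction, is at most
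\begin{equation}\label{eq:chi}
\frac{4s^2}{(7p/8)(7/16)}\le11\theta .
\end{equation}

\begin{lemma}\label{lem:chi}
Let $Q_N$ be the law of the number of successes in $a$ independent trials, of which $N$ have mean $p+s$ and the others have mean $p-s$. If $a/4\le N'\le3a/4$, then
\[
1+\chi^2(Q_N\|Q_{N'})\le\exp\big(44\theta(N-N')^2/a\big).
\]
\end{lemma}

\begin{proof}
Let $t=|N-N'|$. We obtain $Q_N$ from $Q_{N'}$ by switching the means of $t$ trials in a group of $b\ge a/4$ identical trials. We may choose the switched set $S$ uniformly in that group, since this does not affect the law of the sum. Let $S'$ be an independent copy of $S$. By data processing, it suffices to bound the divergence for the full vector of outcomes. By \eqref{eq:chi}, the second moment of its likelihood ratio is at most
\[
\E(1+11\theta)^{|S\cap S'|}=\E\sum_{A\subseteq S}(11\theta)^{|A|}\prob(A\subseteq S')\le\Big(1+\frac{11\theta t}b\Big)^t\le e^{44\theta t^2/a}.\qedhere
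\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Let $a=\ip{x_j}\one$ and $\Delta=U^Tx_j=shw_j+U^Tz_j$. The variable $a$ has mean $pn$ and variance $\tau\le pn$, so the first condition in $\mG$ fails with probability at most $4/(pn)$. Next, $\|shw_j\|=s\sqrt{nh}$ and $\E\|U^Tz_j\|^2=L\tau$. By Markov's inequality, the second condition fails with probability at most $Lp/(s^2h)=Lk/(\theta n)\le m/n$.

Now fix $x_j$ satisfying $\mG$. Let $P_w$ be the law of $T=(q_i,D_i-q_i)$ given $w_i=w$, and let $\bar P=\E_wP_w$. Since $\E w=0$, Bayes' rule gives
\[
f_i=\E_w\Big[w\Big(\frac{P_w(T)}{\bar P(T)}-1\Big)\Big].
\]
Take the inner product with a unit vector and apply Cauchy--Schwarz. By \eqref{eq:facts}, this yields $\|f_i\|^2\le L^{-1}\E_w(P_w(T)/\bar P(T)-1)^2$. Averaging over $T$ and using the convexity of $\chi^2$, we obtain
\begin{equation}\label{eq:f}
\E\big[\|f_i\|^2\mid x_j\big]\le\frac1L\E_w\chi^2(P_w\|\bar P)\le\frac1L\E_{w,w'}\chi^2(P_w\|P_{w'}),
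\end{equation}
where $w'$ is an independent copy of $w$.

Given $w$, the two coordinates of $T$ are independent. The first counts successes in $a$ trials, of which $(a+\ip w\Delta)/2$ have mean $p+s$. The second counts successes in $n-a$ trials, of which $(n-a-\ip w\Delta)/2$ have mean $p+s$. On $\mG$, both $a$ and $n-a$ are at least $pn/2$, and
\[
|\ip w\Delta|\le\sqrt k\,\|\Delta\|\le2sn\le pn/4 .
\]
Hence Lemma~\ref{lem:chi} applies to both coordinates. With $\zeta=88\theta/(pn)$, it gives
\[
1+\chi^2(P_w\|P_{w'})\le\exp\Big(\frac{44\theta\ip{w-w'}\Delta^2}{pn}\Big)\le e^{\zeta\ip w\Delta^2}e^{\zeta\ip{w'}\Delta^2}.
\]
By $\mG$ and \eqref{eq:range}, we have $2\zeta\|\Delta\|^2\le704\,\theta^2n/k\le1/2$. Let $\Delta_g$ be the part of $\Delta$ belonging to genre $g$. Given $g$, the variable $\ip w\Delta$ is a Rademacher sum with variance $\|\Delta_g\|^2$. It is therefore subgaussian with that variance, and
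\[
\E\big[e^{\zeta\ip w\Delta^2}\mid g\big]\le(1-2\zeta\|\Delta_g\|^2)^{-1/2}\le1+2\zeta\|\Delta_g\|^2 .
\]
Averaging over $g$ shows that
\[
\E_{w,w'}\chi^2(P_w\|P_{w'})\le\Big(1+\frac{2\zeta\|\Delta\|^2}L\Big)^2-1\lesssim\frac{\theta^2n}{Lk}.
\]
Together with \eqref{eq:f}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}: Monotone Sums}

Condition on $x_j$ and on all pairs $(q_i,D_i)$ with $i\ne j$. The $w_i$ remain independent, and the $\xi_i$ are centered with $\E\|\xi_i\|^2\le k$. The $\alpha$-orders and the popularity classes are now fixed.

As $\alpha$ varies, the relative order of two items changes at most once. Hence there are at most $m^2$ distinct $\alpha$-orders. Let $\mathcal I$ consist of their initial and final segments, together with the initial and final segments of each popularity class in the $0$-order. Then $|\mathcal I|\le4m^3\le4n^3$.

For $I\in\mathcal I$, the variable $\|\sum_{i\in I}\xi_i\|$ has mean at most $\sqrt{k|I|}$. It changes by at most $2\sqrt k$ when one $w_i$ changes. By McDiarmid's inequality and a union bound, with probability $1-O(1/n)$,
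\[
\Big\|\sum_{i\in I}\xi_i\Big\|\le\Lambda\sqrt{|I|}\quad\text{for all }I\in\mathcal I,\qquad\Lambda=5\sqrt{k\log n}.
\]

Let $\tilde c$ be sorted, and let $v_1\ge v_2\ge\cdots$ be its positive entries. For each $u>0$, the set $\{i:\tilde c_i>u\}$ is an initial segment of an $\alpha$-order. Integrating over $u$,
\[
\Big\|\sum_i(\tilde c_i)_+\xi_i\Big\|\le\Lambda\int_0^\infty|\{i:\tilde c_i>u\}|^{1/2}du=\Lambda\sum_lv_l\big(\sqrt l-\sqrt{l-1}\big)\le\Lambda\|\tilde c\|\sqrt{1+\log m}.
\]
The last step uses $\sqrt l-\sqrt{l-1}\le l^{-1/2}$ and Cauchy--Schwarz. The negative part is bounded in the same way using final segments. This proves the first claim.

If $\tilde c$ is weakly sorted, we apply this argument to each popularity class and add the results. By Cauchy--Schwarz, the squared bound grows by at most the number of classes. Each $D_i$ has mean $pn$ given $W$, and $\rho n\ge\log n$. Bernstein's inequality therefore shows that there are $O(\sqrt{\rho n\log n})$ classes with probability $1-O(1/n)$. \qed

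\subsection{Proof of Theorem \ref{thm:rand}}\label{app:rand}

We may assume that $n\ge3$ and $\eta\le\min\{\eta_0,1\}$, since otherwise the claim is trivial. We work on the intersection of $\mG$, the events of Lemmas~\ref{lem:mono} and~\ref{lem:gram}(b), and the event
\begin{equation}\label{eq:mean}
\|Z^T\one\|^2\le n\tau/4 .
\end{equation}
Since $\E\|Z^T\one\|^2=m\tau$, the last event fails with probability at most $4m/n$. The whole intersection therefore fails with probability $O(\eta)$, and its complement contributes $O(\eta)$ to \eqref{eq:corr}.

Let $c\ne0$ be stable, and let $\tilde c$ be given by Theorem~\ref{thm:sort}. Since $\|\tilde c\|=\|c\|$, Lemma~\ref{lem:gram}(b) gives
\[
(1-K_1\eta)\big(\|Bc\|^2+\tau\|c\|^2\big)\le(1+K_1\eta)\big(\|B\tilde c\|^2+\tau\|c\|^2\big).
\]
As $K_1\eta\le1/2$, we get $\|Bc\|^2\le3\|B\tilde c\|^2+4K_1\eta\tau\|c\|^2$.

Let $F=\sum_{i\ne j}\|f_i\|^2$. By Cauchy--Schwarz and Lemma~\ref{lem:mono},
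\[
\|B\tilde c\|^2=s^2h\|W\tilde c\|^2\lesssim s^2h\,(F+k\log^2n)\|c\|^2 .
\]
Since $s^2h/\tau\le3\theta/k$, we conclude that
\begin{equation}\label{eq:snr}
\frac{\|Bc\|^2}{\tau\|c\|^2}\lesssim\frac{\theta F}k+\theta\log^2n+\eta .
\end{equation}

We now turn this into a bound on correlation. We have $JXc=JYc$ and $\one^TB=0$. By Lemma~\ref{lem:gram}(b) and \eqref{eq:mean},
\[
\|JXc\|^2=\|Yc\|^2-\frac{\ip{\one}{Zc}^2}n\ge\frac\tau4\|c\|^2 .
\]
The unit vector in the direction of $J\mu_j$ is $u=Uw_j/\sqrt n$. It satisfies
\[
|\ip{JXc}u|=|\ip{Bc+Zc}u|\le\|Bc\|+\|Z^Tu\|\,\|c\|.
\]
Combining the last three displays, every stable $c$ satisfies
\[
\corr^2(Xc,\mu_j)\lesssim\frac{\theta F}k+\theta\log^2n+\eta+\frac{\|Z^Tu\|^2}\tau .
\]
The entries of $u$ are $\pm n^{-1/2}$, so the last term has expectation $m/n\le\eta$. By Lemma~\ref{lem:info}, the expectation of $\theta F/k$ on $\mG$ is $O(\theta^3mn/(Lk)^2)$. This proves \eqref{eq:corr}.

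For weakly stable $c$, we use the second parts of Theorem~\ref{thm:sort} and Lemma~\ref{lem:mono}. For $X'$, we also impose Lemma~\ref{lem:gram}(b) and \eqref{eq:mean} on $Z'=X'-M$. We keep \eqref{eq:snr} and repeat the steps after it with $Z'$ in place of $Z$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $C^\circ$ be given by Lemma~\ref{lem:feas}. The entries of $Z$ are independent and centered, with variance at most $\rho$. Hence
\begin{equation}\label{eq:comp}
\E\|XC^\circ-M\|_F^2\le\rho^2nr+\rho n\|C^\circ\|_F^2\le2\rho nr .
\end{equation}
In each part, $\lambda$ denotes the coefficient of the penalty.

\paragraph{Part (a).}
Fix $j$ and let $A$ be $X$ without column $j$. The fitted column is $Sx_j$, where $S=AA^T(AA^T+\lambda I)^{-1}$. Since $S$ is independent of $z_j$,
\[
\E\|Sx_j-\mu_j\|^2\le\E\|(I-S)\mu_j\|^2+\rho\,\E\|S\|_F^2 .
\]
As $0\preceq S\preceq I$, the first term satisfies
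\[
\|(I-S)\mu_j\|^2\le\mu_j^T(I-S)\mu_j=\min_c\big\{\|\mu_j-Ac\|^2+\lambda\|c\|^2\big\}.
\]
We substitute column $j$ of $C^\circ$ and sum over $j$. By \eqref{eq:comp}, these terms total at most $2\rho nr+\lambda r$ in expectation.

Since $M$ has rank at most $r$, Weyl's inequality for singular values gives $\sigma_{l+r}(A)\le\sigma_l(Z)$. Thus
\[
\|S\|_F^2=\sum_l\Big(\frac{\sigma_l(A)^2}{\sigma_l(A)^2+\lambda}\Big)^2\le r+\frac{\|Z^TZ\|_F^2}{\lambda^2}.
\]
Treating diagonal and off-diagonal entries separately,
\[
\E\|Z^TZ\|_F^2\le m(\rho^2n^2+\rho n)+m^2\rho^2n\le3\rho^2mn^2 .
\]
Altogether, $\E\|X\hat C-M\|_F^2\le3\rho nr+\lambda r+3\rho^3m^2n^2/\lambda^2$. The stated $\lambda$ makes this $3\rho nr+4\rho(rmn)^{2/3}$.

\paragraph{Part (b).}
For $i\ne j$, the entry $\ip{x_i}{z_j}$ of $X^TZ$ is a sum of independent centered terms bounded by one, with total variance at most $\rho^2n$. By Bernstein's inequality and $\rho^2n\ge\log(mn)$, all these entries are at most $\lambda/2$ in absolute value with probability at least $1-(mn)^{-2}$. On this event, Theorem~\ref{thm:oracle} with $P=0$ gives
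\[
\|X\hat C-M\|_F^2\le4\|XC^\circ-M\|_F^2+4\lambda m\sqrt d .
\]
On its complement, we compare with $C=0$ to get $\|X-X\hat C\|_F\le\|X\|_F$, so $\err(X\hat C)\le4/\rho^2$. The complement thus contributes $O(1/(\rho m))$. The claim follows from \eqref{eq:comp}.

\paragraph{Part (c).}
Let $P$ project onto the column space of $M$. Then $\E\|PZ\|_F^2\le\rho rm$ and $X^T(I-P)Z=Z^T(I-P)Z$. This matrix and its diagonal part are both positive semidefinite with norm at most $\|Z\|^2$. Their difference therefore also has norm at most $\|Z\|^2$.

Assumption~\ref{ass} gives $\eta^2\le2/K_0$. By Lemma~\ref{lem:gram}(a), we have $\|Z\|^2\le\lambda/2$ with probability at least $1-n^{-10}$. By Theorem~\ref{thm:oracle}, the expectation of $\|X\hat C-M\|_F^2$ on this event is at most $8\rho nr+6\rho rm+32\rho nr$. The complement is handled as in part (b). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

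\paragraph{Upper bounds.}
These follow from Theorem~\ref{thm:upper} and from the symmetric estimator $\hat M=0$, whose error is at most one. If the hypothesis of part (b) fails, then the bound in that part exceeds one and the zero estimator suffices.

\paragraph{Lower bound for all estimators.}
We use Assouad's argument. Form $r$ groups of $b=\lfloor m/r\rfloor$ items, and set the remaining columns of $M$ to zero. The groups contain at least half of the items. Independently for each user and group, let the corresponding entries all equal $p+s$ or all equal $p-s$, with equal probability. Here $p=\rho/2$, $s^2=\theta p$ and $\theta=\min\{\rho/128,1/(22b)\}$. There are at most $r$ distinct nonzero columns, so $M\in\mM(L,d)$.

Each sign affects $b$ observations. By \eqref{eq:chi} and Pinsker's inequality, their two possible laws have total variation distance at most $\sqrt{11b\theta/2}\le1/2$. The Bayes squared error for each entry in a group is therefore at least $s^2/2$. Every estimator thus has average error at least
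\[
\frac{s^2}{4\rho^2}=\frac\theta{8\rho}\gtrsim\min\Big\{1,\frac r{\rho m}\Big\}.
\]
This completes the proof of \eqref{eq:minimax}.

\paragraph{Lower bound for symmetric estimators.}
For a small absolute constant $\varepsilon\le1/128$, now let
\[
\theta=\varepsilon\min\Big\{\rho,\ \Big(\frac{r^2}{mn}\Big)^{1/3},\ \sqrt{\frac dn}\Big\}.
\]
We have $\Psi_1\le\min\{1,r/(\rho m)\}+\theta/(\varepsilon\rho)$. By \eqref{eq:minimax}, it suffices to prove a lower bound of order $\theta/\rho$, and we may assume $\theta\ge r/m$. In that case $\theta^3\le r^2/(mn)\le\theta^2m/n$, so $\theta\le m/n$.

If $d\ge2$, set $(L',k)=(L,d-1)$. If $d=1$, set $(L',k)=(\lfloor L/2\rfloor,1)$. In both cases $r/3\le L'k\le r$ and $k\ge d/2$. Let $h$ be the largest power of two with $kh\le n$, and let $n'=kh$. Then $n'>n/2$ and $h>L'$.

Draw the first $n'$ rows of $M$ from the random model with parameters $L',k,h,\theta$, and set the other rows to zero. If $d\ge2$, the columns of one genre lie in a subspace of dimension $k+1=d$. If $d=1$, the columns take at most $2L'\le L$ values. Thus $M\in\mM(L,d)$. The zero rows of $M$ are also zero in $X$, so they affect neither stability nor $\|X\hat C-M\|_F$, and we discard them.

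Condition \eqref{eq:range} holds for these parameters. The three terms in \eqref{eq:corr} are at most $9\varepsilon^3$, $1/K_0$ and $2/\sqrt{K_0}$. For small $\varepsilon$ and large $K_0$, the left side of \eqref{eq:corr} is therefore at most $1/2$. For every $c$,
\[
\|Xc-\mu_j\|^2\ge\|JXc-J\mu_j\|^2\ge\big(1-\corr^2(Xc,\mu_j)\big)s^2n' .
\]
The columns of $\hat C$ for a symmetric estimator are stable. Summing over $j$ shows that its error, averaged over $M$ and $X$, is at least $s^2/(4\rho^2)=\theta/(8\rho)$. This proves \eqref{eq:symrate}.

\paragraph{The case $L=1$.}
Here $d=r$, and
\[
\Big(\frac{r^2}{mn}\Big)^{1/3}=\Big(\frac rm\Big)^{1/3}\Big(\sqrt{\frac rn}\Big)^{2/3}\le\max\Big\{\frac rm,\sqrt{\frac rn}\Big\}.
\]
Hence, for every $a\ge1$, the quantity $\Psi_a$ is within a factor two of $\min\{1,\rho^{-1}(r/m+(r^2/mn)^{1/3})\}$. \qed

\end{document}
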